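# Solving planted k-hyperplane clustering to certified global optimality in polynomial time, for fixed k and small noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-HC$_2$, the problem of choosing $k$ hyperplanes in $\mathbb R^n$ that minimize the total squared Euclidean distance from $m$ points to their nearest hyperplane. We give an algorithm that returns a global optimum on every input, and we analyze it on planted instances. In these, the points are Gaussian on $k$ hyperplanes with separated normals, bounded offsets and comparable cluster sizes, and carry orthogonal Gaussian noise of standard deviation $\sigma$. Suppose that $k$ is fixed, $m\ge n^{k+1}\operatorname{polylog}m$ and $e^{-\sqrt m}\le\sigma\le1/\operatorname{polylog}m$. Then, with probability $1-o(1)$, the algorithm finds the exact optimum and proves its optimality in $m^{O(1+\sigma^2n\operatorname{polylog}m)}$ operations. This is polynomial for $\sigma\le n^{-1/2}/\operatorname{polylog}m$, whereas the general exact bound is $m^{O(nk)}$. If no proof is required, $n^3\operatorname{polylog}m$ points suffice. A lower bound against low-degree polynomials gives evidence that a proof needs about $n^k$ points.

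## 1 Introduction

The 2-norm *$k$-Hyperplane Clustering* problem, $k$-HC$_2$, takes points $a_1,\dots,a_m\in\mathbb R^n$ and seeks $k$ hyperplanes minimizing the sum of squared distances from the points to their nearest hyperplane. It models line and plane detection, hybrid system identification and piecewise-affine fitting.

The problem is due to Bradley & Mangasarian (2000). Deciding whether its optimum is zero is NP-hard for $n=2$ (Megiddo & Tamir, 1982) and for $k=2$ (Bentert et al., 2026). The latter work also gives an exact $m^{O(nk)}$-time algorithm. Amaldi & Coniglio (2013) and Coniglio (2026) solve the problem by spatial branch-and-bound (SBB). Coniglio (2026) shows that, with midpoint branching, the classical formulation needs $2^{k(n-1)}$ nodes before its lower bound leaves zero. Adding polyhedral-norm constraints, he solves randomly planted instances with $m\le30$ and $n\le5$. That analysis ends at the first nonzero bound. It leaves open whether the optimality gap can be *closed* on noisy planted data with an effort polynomial in the dimension.

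Existing guarantees for planted data concern a different task. Vidal et al. (2005), Chen et al. (2020) and Diakonikolas & Kane (2020) recover the planted hyperplanes, and Liu et al. (2026) bound the clustering error of a global optimum. None of them computes and certifies the optimum of noisy data. For $k$-means, certificates are known when the clusters are so well separated that the planted partition is optimal (Awasthi et al., 2015; Iguchi et al., 2017). Nonparallel hyperplanes intersect, so noisy clusters overlap and this route is unavailable.

**Contributions.** We answer the question for fixed $k$ in a Gaussian planted model, defined in Section 2.

- We give a deterministic optimality test that is valid on all inputs (Theorem 1).
- Let $m$ be large, $m\ge n^{k+1}\log^{50}m$ and $e^{-\sqrt m}\le\sigma\le\log^{-10}m$. With probability at least $1-1/\log m$, a local search finds the exact optimum and the test accepts it, in $m^{O(1+\sigma^2n\log^{12}m)}$ operations (Theorem 2). Finding the optimum needs only $m\ge n^3\log^{50}m$.
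- Under the same assumptions, the optimum differs from the planted assignment on $\Omega(\sigma m)$ points once $\sigma m\gg n\log m$ (Proposition 1). The result is therefore not one of exact recovery.
- With $m\le n^{k(1-\delta)}$ points, low-degree polynomials cannot distinguish planted instances from instances of arbitrarily small optimum (Proposition 2).

To our knowledge, this is the first algorithm that certifies global optimality for noisy, overlapping hyperplane clusters in time polynomial in the dimension. It is "probably certifiably correct" in the sense of Bandeira (2016).

## 2 Preliminaries

Norms are Euclidean or spectral, $L:=\log m$, and $n,k\ge2$. We count operations on real numbers and treat symmetric eigendecomposition as a polynomial-time primitive.

Let $\tilde a:=(a,-1)$, and let $\tilde A_T$ be the matrix with rows $\tilde a_i$, $i\in T$. A *hyperplane* is a vector $v=(w,\gamma)$ with $\|w\|=1$. A *solution* $\theta=(v_1,\dots,v_k)$ has cost
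$$F(\theta):=\sum_{i=1}^m\min_{j\in[k]}(v_j^\top\tilde a_i)^2,$$
and we set $\|\theta-\theta'\|:=\max_j\|v_j-v_j'\|$.

An *assignment* $x\in[k]^m$ has clusters $I_j$ of sizes $m_j$. The *fit* $v_j$ of $I_j$ is a hyperplane minimizing $\sum_{i\in I_j}(v^\top\tilde a_i)^2$. The minimum $\lambda_j$ is the least eigenvalue of the centered scatter matrix. With $\Phi(x):=\sum_j\lambda_j$, we have $\mathrm{OPT}=\min F=\min\Phi$. We write $|x-y|$ for Hamming distance and associate with $x$ the quantities
$$r_{ij}:=v_j^\top\tilde a_i,\qquad \bar r:=\max_i|r_{ix_i}|,\qquad D_{ij}:=\Phi(x^{i\to j})-\Phi(x),\qquad D_i:=\min_{j\ne x_i}D_{ij}.$$
Here $x^{i\to j}$ is $x$ with point $i$ moved to cluster $j$. The sorted values $D_i$ are $D_{(1)}\le\dots\le D_{(m)}$.

For a polynomial $p$, $\|p\|$ is its $L^2$ norm under $N(0,I)$. For a hyperplane $v=(w,\gamma)$, $\|p\|_v$ is its $L^2$ norm under $N(\gamma w,I-ww^\top)$. Identifying $u=(w',\gamma')\in\mathbb R^{n+1}$ with $a\mapsto u^\top\tilde a$ gives $\|u\|_v=\|u-(w^\top w')v\|$. If $\|w'\|=1$, then $1-|w^\top w'|\le\|u\|_v$. Hence, for hyperplanes $u,v$ with $|\gamma|\le1$,
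$$\min_\pm\|u\mp v\|\le3\|u\|_v.\tag{1}$$

**Planted instances.** Fix $\kappa>0$. Choose hyperplanes $\theta^\circ=(v_1^\circ,\dots,v_k^\circ)$ with $|\gamma_j^\circ|\le\frac12$ and $\|w_j^\circ\pm w_l^\circ\|\ge\kappa$ for $j\ne l$. Choose an assignment $x^\circ$ whose clusters have at least $\kappa m$ points each. With independent $\xi_i\sim N(0,I_n)$ and $j=x_i^\circ$, let
$$a_i:=\xi_i+\big(\gamma_j^\circ-(1-\sigma)\,w_j^{\circ\top}\xi_i\big)w_j^\circ .$$
Thus $a_i$ is standard Gaussian along hyperplane $j$ and has an $N(0,\sigma^2)$ orthogonal deviation.

## 3 Certifying global optimality

Throughout this section the data are arbitrary.

**Rationale.** We exclude distant assignments by two eigenvalue computations and nearby ones by enumeration. In between, we show that the cost of moving $t$ points is almost the sum of their individual costs. If few individual moves are cheap, no such joint move can improve the solution.

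**Novelty.** Several ingredients are borrowed.

- Representing a union of hyperplanes by a product of affine forms is the idea of Vidal et al. (2005).
- Certified moment bounds are standard in mixture learning (Hopkins & Li, 2018).
- Extrapolating from small Gram matrices follows Koiran & Zouzias (2014).
- Single-point moves with refitting go back to Hartigan (1975).
- Our treatment of ties is a nonlinear relative of the winner-gap argument of Beier & Vöcking (2006).

What is new is the near-additivity estimate below and its combination with a bound on ties *at the unknown optimum*. Together they resolve every ambiguous point.

### 3.1 Moving several points

Let $x$ have nonempty clusters, and let $E:=\operatorname{diag}(I_n,0)$ and $M_j:=\sum_{i\in I_j}\tilde a_i\tilde a_i^\top$. Let $\Pi_j$ be the orthogonal projector onto $W_j:=w_j^\perp\times\mathbb R$, and let $B_j$ be $\Pi_j(M_j-\lambda_jE)\Pi_j$ acting on $W_j$. Define
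$$\epsilon_x:=\max_j\max\Big\{\|B_j/m_j-I\|,\ \frac n{m_j}\Big\},$$
$$\omega_x(t):=\max_j\max_{|T|\le t}\max\Big\{\|\tilde A_T\Pi_j\tilde A_T^\top-nI\|,\ \sum_{i\in T}r_{ij}^2\Big\},\qquad \eta_x(t):=\frac{16(\omega_x(t)+\epsilon_xn)}{\min_jm_j}.$$
The following lemma and all later results are proved in the appendix.

**Lemma 1.** *Assume $\epsilon_x\le1/32$.*

*(i) Every hyperplane $u$ satisfies $\sum_{i\in I_j}(u^\top\tilde a_i)^2\ge\lambda_j+\frac{m_j}2\|u\|_{v_j}^2$.*

*(ii) Let $y$ differ from $x$ on a set $S$ of size $t$, with $\eta_x(t)\le1/4$. Put $D_S:=\sum_{i\in S}D_{iy_i}$ and $R:=\sum_{i\in S}(r_{ix_i}^2+r_{iy_i}^2)$. Then*
$$|\Phi(y)-\Phi(x)-D_S|\le\eta_x(t)R,\qquad R\le2D_S+4t\bar r^2 .$$

Refitting after one move changes the cost by about $n/m_j$ times a squared residual. This effect is already contained in $D_{ij}$. Only the smaller interactions between distinct points remain in the error term.

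### 3.2 The test

Fix constants $K$ and $\phi$. An assignment $x$ with nonempty clusters *passes the test with radius $s$* if the following hold.

- **(T1)** $\Phi(x)\le\phi m$, $\epsilon_x\le\phi$, $|\gamma_j|\le1$, and $\|v_j\pm v_l\|\ge1/K$ for $j\ne l$. For every $\tau\ge\phi$, at most $K\tau m$ points have $|r_{il}|\le\tau$ for some $l\ne x_i$.
- **(T2)** $\sum_ip(a_i)^2\le Km\|p\|^2$ for all $p$ of degree at most $k+1$.
- **(T3)** $\sum_{i\in I_j}p(z_i)^2\ge\frac mK\|p\|_{v_j}^2$ for all $j$ and all $p$ of degree at most $k$, where $z_i$ is the projection of $a_i$ onto $v_j$.
- **(T4)** No $y$ with $|y-x|\le s$ has $\Phi(y)<\Phi(x)$.
- **(T5)** For all $s<t\le m$,
$$D_{(1)}+\dots+D_{(t)}\ge128\,t\,\bar r^2\,\frac{\lceil t/s\rceil\,\omega_x(2s)+\epsilon_xn}{\min_jm_j}.$$

In Hermite bases, (T2) and (T3) are eigenvalue conditions on matrices of order $O(n^{k+1})$. For fixed $k$ and $m\ge n^{k+1}$, the test therefore takes $m^{O(s)}$ operations.

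**Theorem 1.** *For every $k$ and $K\ge1$ there is $\phi>0$ such that, on every input and for every $s\ge1$, an assignment that passes the test is globally optimal.*

## 4 Solving planted instances

### 4.1 The method

**Initialization.** Let $V$ be spanned by the eigenvectors of the $\min\{k,n\}$ smallest eigenvalues of $\sum_ia_ia_i^\top$. Take an $L^{-10}$-net of the hyperplanes with $w\in V$ and $|\gamma|\le1$. Select the $k$-tuple of net points with least $F$, and assign each point to its nearest hyperplane.

**Descent($s$).** Starting from this assignment, repeatedly move to the best assignment within Hamming distance $s$. Stop when there is no improvement, or after $m^2$ moves.

**Algorithm.** For $s=1,2,\dots$, run Descent($s$). Return its output if it passes the test with radius $s$, or if $s=m$.

The algorithm does not need to know $\sigma$. Its output is optimal on every input, by Theorem 1 and because Descent($m$) is exhaustive.

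### 4.2 The geometry of near-optimal solutions

For the rest of this section the instance is planted, and we assume the following.

**Assumption 1.** *$m\ge m_0(k,\kappa)$, $m\ge n^3L^{50}$, and $e^{-\sqrt m}\le\sigma\le L^{-10}$.*

The positive constants $c,C$ depend only on $k,\kappa$ and may change between occurrences. The notation $o(1)$ refers to $m\to\infty$, uniformly in the other parameters. The appendix defines an event $\mathcal G$ of probability $1-O(1/m)$.

**Lemma 2.** *On $\mathcal G$, the following hold for $0<\beta\le c$.*

*(i) Suppose $\theta$ has cost at most $\beta m$ on the data, or on the data minus one point. Then, after relabeling and sign changes, $\|\theta-\theta^\circ\|\le C\sqrt\beta$.*

*(ii) If $\Phi(x)\le\beta m$ and its fits are labeled as in (i), then $|x-x^\circ|\le C(\beta^{1/3}m+nL)$ and*
$$\epsilon_x\le C\Big(\sqrt\beta+\frac{L|x-x^\circ|}m+\sqrt{\frac{nL}m}\Big),\qquad\omega_x(t)\le C\big(\sqrt{ntL}+tL+\beta n\big).$$

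*(iii) $\mathrm{OPT}\le2\sigma^2m$. Every optimal $x^*$, so labeled, has $\bar r\le C\sigma\sqrt L$ and $|x^*-x^\circ|\le C(\sigma\sqrt L\,m+nL)$.*

We call solutions and assignments *aligned* when their labels and signs are chosen in this way.

**Lemma 3.** *On $\mathcal G$, let $\theta^*$ be an aligned optimum. Let $\theta$ be aligned with $F(\theta)\le\mathrm{OPT}+\Gamma$, where $\Gamma\le1$. Then*
$$\|\theta-\theta^*\|^2\le\frac Cm\Big(\Gamma+\frac{\sigma^2n^2L^4}m\Big).$$

**Proposition 1.** *On $\mathcal G$, every aligned optimal assignment has $|x^*-x^\circ|\ge c\sigma m-CnL$.*

### 4.3 Cheap moves are rare at the optimum

The optimum depends on all the points, so the values $D_i$ are not independent. A uniform bound over all candidate solutions cannot exclude about $n$ near-ties. The next lemma does, by varying one point at a time.

**Lemma 4.** *With probability at least $1-C/L^2$, the event $\mathcal G$ holds and every optimal assignment satisfies*
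$$D_{(1)}+\dots+D_{(t)}\ge\frac{\sigma t^2}{3mL^4}\qquad\text{for all }t\in[m].$$

### 4.4 Running time

**Theorem 2.** *Fix $k$ and $\kappa$. There are $K$ and $m_0$ such that, with $\phi$ as in Theorem 1 and*
$$s^*:=\lceil\sigma^2nL^{12}\rceil,$$
*a planted instance satisfying Assumption 1 has the following properties with probability at least $1-1/L$.*

*(a) Descent($s$) returns a globally optimal assignment for every $s\ge s^*$.*

*(b) If also $m\ge n^{k+1}L^{50}$, every optimal assignment passes the test with radius $s^*$. The algorithm then stops after $m^{O(s^*)}$ operations, with an absolute constant in the exponent.*

In particular, when $\sigma\le n^{-1/2}L^{-6}$ we have $s^*=1$. Under the assumptions of (b), single-point moves then reach the global optimum, and it is certified in polynomial time without any branching.

## 5 How many points does a certificate need?

The exponent of $n$ is independent of $k$ in Theorem 2(a), but not in (b). The next result suggests that this difference is inherent. It adapts the "parallel pancakes" of Diakonikolas et al. (2017), with a low-degree calculation of the kind in Mao & Wein (2021).

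**Proposition 2.** *Let $\mathbb Q$ be the law of a planted instance with $n\ge2k$ and $0<\sigma\le1$, and let $0\le\varsigma\le1$. There is a law $\mathbb P$ on instances with $\mathbb E_{\mathbb P}\mathrm{OPT}\le\varsigma^2m$ such that every polynomial $f$ in the data of degree at most $c\,n/m^{1/k}$ satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le\tfrac1{10}\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$
*If $m\ge CnL$, then $\mathrm{OPT}\ge c\sigma^2m$ under $\mathbb Q$ with probability $1-O(1/m)$.*

For $\varsigma\ll\sigma$, any method that certifies a constant fraction of OPT distinguishes $\mathbb Q$ from $\mathbb P$. With $m\le n^{k(1-\delta)}$, polynomials of degree $cn^\delta$ do not. This is evidence of hardness, not a proof of it. For essentially noiseless data, lattice methods can beat such bounds (Zadik et al., 2022).

## 6 Concluding remarks

For fixed $k$, small noise and polynomially many points, planted Gaussian instances of $k$-HC$_2$ can be solved to certified global optimality in polynomial time. The test can also serve inside an SBB code, where it ends the search as soon as an incumbent passes.

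The guarantees are asymptotic, the logarithmic exponents are not optimized, and we report no experiments. The points in our model are Gaussian along the hyperplanes, whereas Coniglio (2026) draws them uniformly.

We leave open the gap between $n^k$ and $n^{k+1}$ points, and the regime $\sigma\gg n^{-1/2}$. Heuristically, the cheapest moves are spaced $\sigma/m$ apart, while pairs of moves interact with strength $\sigma^2\sqrt n/m$ and irregular signs. About $\sigma^2n$ points should then behave as a spin glass. This suggests that the exponent in Theorem 2 has the right form, but we do not prove it.

## A Proofs of the deterministic results

We repeatedly use the elementary fact that a nonzero Gaussian variable $X$, of any mean, satisfies
$$\Pr\big(|X|\le\tau\sqrt{\mathbb EX^2}\big)\le C\tau .\tag{2}$$

### Proof of Lemma 1

Fix a cluster and drop its index, except in $m_j$. Since $\lambda$ is the largest number with $M-\lambda E\succeq0$, and the form vanishes at $v$, we have $Mv=\lambda Ev$. Every $u\in\mathbb R^{n+1}$ is uniquely $\tau v+z$ with $z\in W$. Then
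$$\|z\|=\|u\|_v,\qquad u^\top Eu=\tau^2+z^\top Ez,\qquad u^\top(M-\lambda E)u=z^\top Bz.$$
This gives (i).

For (ii), write $\omega=\omega_x(t)$, $\epsilon=\epsilon_x$ and $\eta=\eta_x(t)$. The hypotheses give $\omega\le m_j/64$ and $n\le m_j/32$. Let $T$ consist of the points that enter the cluster ($\chi_i=1$) or leave it ($\chi_i=-1$). With sums over $T$, put
$$R_j:=\sum r_i^2,\quad\alpha:=\sum\chi_ir_i^2,\quad b:=\sum\chi_ir_i\Pi\tilde a_i,\quad P:=\sum\chi_i\Pi\tilde a_i\tilde a_i^\top\Pi .$$
By the definition of $\omega$,
$$R_j\le\omega,\qquad\|P\|\le n+\omega,\qquad\big|\|b\|^2-nR_j\big|\le\omega R_j .$$

Let $M'$ and $\lambda'$ refer to the new cluster. At $\tau v+z$, the quadratic form of $M'-(\lambda+\delta)E$ equals
$$\tau^2(\alpha-\delta)+2\tau b^\top z+z^\top N_\delta z,\qquad N_\delta:=B+P-\delta E\ \text{ on }W.$$
For $|\delta|\le2\omega$ we have $\|N_\delta-m_jI\|\le\epsilon m_j+n+3\omega\le m_j/8$, and hence $b^\top N_\delta^{-1}b\le R_j$.

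At $\delta=-2\omega$, the Schur complement $\alpha-\delta-b^\top N_\delta^{-1}b$ is nonnegative, so $\lambda'-\lambda\ge-2\omega$. Evaluating at $v$ gives $\lambda'-\lambda\le\alpha\le\omega$. At $\delta=\lambda'-\lambda$ the form is positive semidefinite and singular, so its Schur complement vanishes:
$$\lambda'-\lambda=\alpha-b^\top N_\delta^{-1}b.$$
Moreover,
$$\Big|b^\top N_\delta^{-1}b-\frac{nR_j}{m_j}\Big|\le\frac{R_j}{m_j}\Big(\omega+\frac87\cdot\frac{\epsilon m_j+n+3\omega}{m_j}\,(n+\omega)\Big)\le\frac{3(\omega+\epsilon n)}{m_j}R_j\le\frac\eta2R_j .$$

Summing over the clusters gives
$$\Big|\Phi(y)-\Phi(x)-\sum_{i\in S}h_i\Big|\le\frac\eta2R,\qquad h_i:=\Big(1-\frac n{m_{y_i}}\Big)r_{iy_i}^2-\Big(1+\frac n{m_{x_i}}\Big)r_{ix_i}^2 .$$
The same estimate for a single move reads $|D_{iy_i}-h_i|\le\frac\eta2(r_{ix_i}^2+r_{iy_i}^2)$. The first claim follows by the triangle inequality. The single-move estimate also gives $D_{iy_i}\ge\frac12r_{iy_i}^2-\frac32r_{ix_i}^2$, which implies the second. ∎

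### Proof of Theorem 1

In this proof, constants depend only on $k$ and $K$. Let $x$ pass the test, and suppose that $\Phi(y)<\Phi(x)$. Let $u_1,\dots,u_k$ be the fits of $y$, and put $\hat u_l:=u_l/\|u_l\|$, noting that $\|u_l\|\ge1$.

*I. The fits of $y$ are close to those of $x$.* Fix $j$ and let $p(a):=\prod_l\hat u_l^\top\tilde a$. For $i\in I_j$, let $f_i$ and $g_i$ be the least and greatest of the numbers $|\hat u_l^\top\tilde z_i|$.

Since $\|a_i-z_i\|=|r_{ij}|$, we have $f_i\le|u_{y_i}^\top\tilde a_i|+|r_{ij}|$, so $\sum f_i^2\le4\phi m$. Likewise $g_i\le\sum_l|\hat u_l^\top\tilde a_i|+|v_j^\top\tilde a_i|$. Applying (T2) to $(k+1)$-th powers of affine forms gives $\sum g_i^{2k+2}\le Cm$.

Now $p(z_i)^2\le f_i^2g_i^{2k-2}\le f_i^{2/k}g_i^{2k-2/k}$. By Hölder's inequality,
$$\sum_{i\in I_j}p(z_i)^2\le\Big(\sum f_i^2\Big)^{1/k}\Big(\sum g_i^{2k+2}\Big)^{1-1/k}\le C\phi^{1/k}m .$$
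By (2), under the Gaussian law on $v_j$, all factors of $p$ are at least $c$ times their $L^2$ norms in absolute value with probability at least $1/2$. Hence $\|p\|_{v_j}\ge c\prod_l\|\hat u_l\|_{v_j}$. With (T3), some $l$ satisfies $\|\hat u_l\|_{v_j}\le C\rho$, where $\rho:=\phi^{1/(2k^2)}$.

Since $1=\|\hat u_l\|\le\|\hat u_l\|_{v_j}+\sqrt2/\|u_l\|$, we get $\|u_l\|\le3$ for small $\phi$. By (1), $u_l$ is within $C\rho$ of $\pm v_j$. The separation in (T1) makes $j\mapsto l$ a bijection. After relabeling $y$ and changing signs, $\|u_j-v_j\|\le C\rho$ for all $j$.

*II. The assignments are close.* By (T2) for affine forms, $\sum_ir_{iy_i}^2\le2\Phi(y)+C\rho^2m\le C\rho^2m$. Using (T1) with $\tau=\rho^{2/3}$,
$$t:=|y-x|\le K\tau m+C\rho^2m/\tau^2\le C\rho^{2/3}m .$$
For $|T|\le t$, Cauchy–Schwarz and (T2) for squares of affine forms give $\|\tilde A_T\|^2\le C\sqrt{tm}$. Also $n\le\phi m$ by (T1), and $m_j\ge m/K$ by (T3) with $p=1$. Thus $\eta_x(t)\le C(\phi+\sqrt{t/m})\le1/4$ if $\phi$ is small.

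*III. No close assignment is better.* By (T4), $t>s$ and all $D_{ij}\ge0$. Split a set of at most $t$ points into $\lceil t/s\rceil$ blocks of size at most $s$. Each block of the matrix in the definition of $\omega_x$ then has norm at most $\omega_x(2s)$, and the sums of squares split in the same way. Therefore $\omega_x(t)\le\lceil t/s\rceil\,\omega_x(2s)$. Lemma 1(ii) and (T5) give
$$\Phi(y)-\Phi(x)\ge\tfrac12D_S-4\eta_x(t)\,t\,\bar r^2\ge0,$$
a contradiction. ∎

## B Proofs for planted instances

We use four standard results.

- **(F1)** A $t\times n$ standard Gaussian matrix $\Xi$ has $\|\Xi\Xi^\top-nI\|\le C(\sqrt{n(t+u)}+t+u)$ with probability at least $1-2e^{-u}$ (Vershynin, 2018, Theorem 4.6.1).
- **(F2)** Take $N\le m$ i.i.d. points and a class of sets of VC dimension $d\ge1$. With probability at least $1-1/m$, every set of probability $P$ in the class contains $NP\pm C(\sqrt{NPdL}+dL)$ of the points (Boucheron et al., 2005, Theorem 5.1).
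- **(F3)** Let $X_i$ be independent positive semidefinite matrices of order $N$, with $\|X_i\|\le b$ and $\|\sum\mathbb EX_i\|\le\mu$. Then $\|\sum X_i\|\le6\mu$ except with probability $N2^{-6\mu/b}$ (Tropp, 2012).
- **(F4)** A polynomial $q$ of degree at most $k$ in a standard Gaussian vector has $\mathbb Eq^4\le9^k(\mathbb Eq^2)^2$ (O'Donnell, 2014).

### The event $\mathcal G$

Let $F_{-i}$ be the cost without point $i$, and let $\theta^{-i}$ be a minimizer chosen as a function of the other points. The event $\mathcal G$ consists of the following conditions.

- **(G1)** $\sum_i(v_{x_i^\circ}^{\circ\top}\tilde a_i)^2\le2\sigma^2m$, and $|w_j^{\circ\top}\xi_i|\le C\sqrt L$ for all $i,j$.
- **(G2)** For all $T$ of size $t\ge1$, $\|\tilde A_T\tilde A_T^\top-nI\|\le C(\sqrt{ntL}+tL)$. In particular, $\|\tilde A_T\|^2\le C(n+tL)$.
- **(G3)** In each planted cluster $j$, the average of $\tilde a_i\tilde a_i^\top$ is within $C\sqrt{nL/m}$ of its expectation $\Sigma_j$.
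- **(G4)** In each planted cluster, of size $N$, every intersection of at most four half-spaces with probability $P$ contains between $NP/2-CnL$ and $2NP+CnL$ of its points.
- **(G5)** Every $a_i$ is within distance $C\sigma\sqrt L$ of a hyperplane of $\theta^{-i}$.

Condition (G1) follows from Gaussian tail bounds. For (G2), apply (F1) with $u=CtL$ and take a union bound over $T$. Under (G1), we have $\tilde a_i^\top\tilde a_{i'}-\xi_i^\top\xi_{i'}=O(L)$, which changes the Gram matrix by $O(tL)$ in norm. Condition (G3) follows from (F1), transposed, and concentration of the sample mean. Condition (G4) follows from (F2). We treat (G5) in the proof of Lemma 2.

We record two consequences of the model. First, by (2) and (G4), for $\|u\|_{v_j^\circ}>0$,
$$\#\{i:x_i^\circ=j,\ |u^\top\tilde a_i|\le\tau\|u\|_{v_j^\circ}\}\le C(\tau m+nL).\tag{3}$$
Second, let $w,w'$ be unit vectors with $\|w\pm w'\|\ge\kappa/2$. Conditionally on the component of $a_i$ orthogonal to both,
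$$(w^\top a_i,\ w'^\top a_i)\ \text{ has density at most }C/\sigma .\tag{4}$$
Indeed, the covariance of $a_i$ is at most $I$ and has determinant $\sigma^2$. Its conditional covariance in any plane therefore has determinant at least $\sigma^2$.

### Proof of Lemma 2

Parts (i) and (ii) use only (G1)–(G4).

(i) Fix $j$ and let $\rho:=\min_l\|v_l\|_{v_j^\circ}$. If $\rho>0$, apply (3) with a small constant $\tau$. Even after one deletion, at least $\kappa m/2$ points lie at distance more than $\tau\rho$ from all hyperplanes of $\theta$. Hence $\rho\le C\sqrt\beta$. Now (1) and the separation of the planted normals give the claim.

(ii) By (i), $\|v_l\|_{v_j^\circ}\ge c$ for $l\ne j$. By (3),
$$\#\{i:|r_{il}|\le\tau\text{ for some }l\ne x_i^\circ\}\le C(\tau m+nL).\tag{5}$$
At most $\beta m/\tau^2$ points have $|r_{ix_i}|>\tau$. Taking $\tau=\beta^{1/3}$ bounds $|x-x^\circ|$, and in particular gives $m_j\ge\kappa m/2$.

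By (G2) and (G3), $\|M_j-m_j\Sigma_j\|\le C(\sqrt{nLm}+L|x-x^\circ|)$. The planted projector satisfies $\Pi_j^\circ\Sigma_j\Pi_j^\circ=\Pi_j^\circ$. Also $\|\Pi_j-\Pi_j^\circ\|\le C\sqrt\beta$ and $\lambda_j\le\beta m$. These facts give the bound on $\epsilon_x$.

For $|T|\le t$, write $v_j=v_j^\circ+(v_j-v_j^\circ)$ and use (G1) and (G2). Both $\sum_Tr_{ij}^2$ and $\sum_T(w_j^\top a_i)^2$ are at most $C(tL+\beta n)$. The latter sum is the norm of $\tilde A_T\tilde A_T^\top-\tilde A_T\Pi_j\tilde A_T^\top$. This gives the bound on $\omega_x(t)$.

(iii) By (G1), $F_{-i}(\theta^{-i})\le\mathrm{OPT}\le2\sigma^2m$. By (i), $\theta^{-i}$ then contains a hyperplane within $C\sigma$ of $\pm v_{x_i^\circ}^\circ$. Whether it does depends only on the other points. Given those points, the residual of $a_i$ to that hyperplane is Gaussian with second moment $O(\sigma^2)$. A union bound shows that (G5) fails, while (G1)–(G4) hold, with probability $O(1/m)$.

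An optimal assignment sends every point to a nearest fit. Therefore
$$F_{-i}(\theta^{-i})+r_{ix_i^*}^2\le\mathrm{OPT}\le F(\theta^{-i}).$$
With (G5), this gives $\bar r\le C\sigma\sqrt L$. Finally, use (5) with $\tau=\bar r$. ∎

### Proof of Lemma 3

Let $d:=\|\theta-\theta^*\|$. By Lemma 2(i), $d\le CL^{-10}$. Let $x^*$ and $y$ be nearest-hyperplane assignments for $\theta^*$ and $\theta$, differing on a set $S$ of size $t$. The residuals $r_{ij}$ refer to $\theta^*$. Put $e_i:=\max_l|(v_l-v_l^*)^\top\tilde a_i|$. By (G2),
$$\sum_{i\in S}e_i^2\le Cd^2(n+tL).$$

Every $i\in S$ has margin $|r_{iy_i}|-|r_{ix_i^*}|\le2e_i$. A point with margin at most $\tau$ lies in one of the sets
$$\{a:\ |v_j^{*\top}\tilde a|\le\bar r,\ |(v_j^*\pm v_l^*)^\top\tilde a|\le\tau\},\qquad j\ne l.$$
By (4), (G4) and Lemma 2(iii), there are at most $C(m\tau\sqrt L+nL)$ such points. If $t\ge CnL$, half of $S$ therefore has margin at least $ct/(m\sqrt L)$, which gives $t^3/(m^2L)\le Cd^2tL$. In every case, $t\le\bar t:=C(nL+mdL)$.

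At $\theta$, moving $i\in S$ from $x_i^*$ to $y_i$ saves at most $4e_i(\bar r+e_i)$. By Cauchy–Schwarz, the total saving is at most
$$C\,\bar t\,dL(\sigma+d)\le o(md^2)+C\sigma nL^2d .$$
By Lemma 1(i) and (1), the assignment $x^*$ costs at least $\mathrm{OPT}+cmd^2$ at $\theta$. Hence $\Gamma\ge cmd^2-C\sigma nL^2d$, and the claim follows. ∎

### Proof of Proposition 1

Regard $\theta^*$ as fixed, and draw a fresh point $a$ from the law of planted cluster 1. Let $X=v_1^{*\top}\tilde a$ and $Y=v_2^{*\top}\tilde a$. The density of $Y$ is at least $c$ on $[-1,1]$. The covariance of $(X,Y)$ has determinant at least $c\sigma^2$, so $\operatorname{Var}(X\mid Y)\ge c\sigma^2$.

For a small constant $c'$, it follows that $\Pr(|Y|\le c'\sigma<|X|)\ge c\sigma$. Apply (G4) to the more likely sign of $X$. At least $c\sigma m-CnL$ points of planted cluster 1 are strictly closer to $v_2^*$ than to $v_1^*$. ∎

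### Proof of Lemma 4

We first show that, for each $i$ and each $\mu\in[\sigma/m^2,1]$,
$$\Pr(\mathcal G,\text{ and some optimal assignment has }D_i\le\mu)\le\frac C\sigma\Big(\mu L+\frac{\sigma^2n^3L^6}{m^2}\Big).\tag{6}$$

Condition on all points except $a_i$. We may assume that $\theta^0:=\theta^{-i}$ is aligned and within $C\sigma$ of $\theta^\circ$, since otherwise $\mathcal G$ fails. Write $\ell_l^\theta(a):=v_l^\top\tilde a$, and let $\mathrm{OPT}(a)$ be the optimum when $a_i=a$.

It suffices to treat one pair of labels, say a move from 1 to 2. Call a position $a$ *tied* if $\mathcal G$ holds with $a_i=a$ and there are aligned solutions $\theta^1,\theta^2$ with
$$F_{-i}(\theta^l)+\ell_l^{\theta^l}(a)^2\le\mathrm{OPT}(a)+\mu,\qquad l=1,2.\tag{7}$$
If an aligned optimum has $x_i^*=1$ and $D_{i2}\le\mu$, then $a_i$ is tied. To see this, use the fits before and after the move. The second assignment needs no relabeling, because it is also within $o(m)$ of $x^\circ$.

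*I. Where tied positions lie.* Put
$$\rho_l:=\ell_l^{\theta^0}(a),\qquad\rho:=\min_{l\in[k]}|\rho_l|,\qquad\rho_0^2:=\mu+\sigma^2n^3L^6/m^2 .$$
For a tied $a$, (G5) gives $\rho\le C\sigma\sqrt L$. Also
$$F_{-i}(\theta^0)\le\mathrm{OPT}(a)\le F(\theta^0)=F_{-i}(\theta^0)+\rho^2 .$$
Apply Lemma 3 to $\theta^0,\theta^1,\theta^2$, and use $\|\tilde a\|^2\le CnL$. For $l=1,2$ this gives
$$\|\theta^l-\theta^0\|=o(1),\qquad|\ell_l^{\theta^l}(a)-\rho_l|=o(\rho+\rho_0).\tag{8}$$
By (7), $\ell_l^{\theta^l}(a)^2\le\rho^2+\mu$. Hence $\rho\le|\rho_l|\le2(\rho+\rho_0)$ for $l=1,2$.

Now fix the component of $a$ orthogonal to $w_1^0$ and $w_2^0$, and use $(\rho_1,\rho_2)$ as coordinates. Tied positions with $\rho\le\rho_0$ occupy area $O(\rho_0^2)$. All other tied positions satisfy
$$\rho_0<|\rho_1|\le C\sigma\sqrt L,\qquad|\rho_1|/4\le|\rho_2|\le4|\rho_1| .$$

*II. An exchange argument.* Take two tied positions $a,a'$ with $\rho>\rho_0$, the same $\rho_1$, and second coordinates $\rho_2>\rho_2'>0$. Negative second coordinates are symmetric. Put $\delta:=\rho_2-\rho_2'\le4|\rho_1|$. Then $a-a'=\delta e$, where $e^\top w_1^0=0$, $e^\top w_2^0=1$ and $\|e\|\le C$.

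Let $\theta$ be the solution $\theta^2$ for $a$, and let $\theta'$ be the solution $\theta^1$ for $a'$. By (7),
$$F_{-i}(\theta)+\ell_2^\theta(a)^2\le F_{-i}(\theta')+\ell_1^{\theta'}(a)^2+\mu,$$
$$F_{-i}(\theta')+\ell_1^{\theta'}(a')^2\le F_{-i}(\theta)+\ell_2^\theta(a')^2+\mu .$$
Adding the two inequalities eliminates $F_{-i}$:
$$\ell_2^\theta(a)^2-\ell_2^\theta(a')^2\le\ell_1^{\theta'}(a)^2-\ell_1^{\theta'}(a')^2+2\mu .$$
Factor both differences of squares and use (8). The left side is $(1+o(1))\,\delta(\rho_2+\rho_2')\ge\delta|\rho_1|/3$. The difference on the right is $o(\delta|\rho_1|)$. Therefore $\delta\le8\mu/|\rho_1|$.

Integrate over $\rho_1$, noting that $\sigma\sqrt L/\rho_0\le m$. The tied positions occupy area at most $C(\rho_0^2+\mu L)$. With (4), this proves (6).

*III. All scales.* For each power of two $t'\le m$, take $\mu=\sigma t'/(mL^4)$. By (6) and Assumption 1, the expected number of indices for which the event in (6) occurs is at most $Ct'/L^3$. By Markov's inequality and a union bound, this number is at most $t'/4$ for all $t'$, except with probability $C/L^2$.

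Given $t$, choose $t'\in(t/2,t]$. At least $3t/4$ of any $t$ values $D_i$ exceed $\sigma t/(2mL^4)$, and the others are nonnegative. ∎

### Proof of Theorem 2

Work on the event of Lemma 4, and let $x^*$ be any aligned optimal assignment. Lemma 2 gives $\epsilon_{x^*}=o(1)$ and
$$\epsilon_{x^*}n\le C(\sigma nL^{3/2}+1),\qquad\omega_{x^*}(t)\le C(\sqrt{ntL}+tL+\sigma^2n).\tag{9}$$
Put
$$\psi(t):=\frac1m\Big[t\big(\sqrt{nL/s^*}+L\big)+\sigma nL^{3/2}\Big].$$
Since $s^*\ge\sigma^2nL^{12}$ and $\sigma\le L^{-10}$, for $t\ge s^*$ we have
$$\frac{\psi(t)\,t\,\sigma^2L}{\sigma t^2/(mL^4)}\le L^{-1/2}+L^{-4}+L^{-11/2}=o(1).\tag{10}$$

*I. The initial assignment.* The matrix $I-\frac1m\sum_i\mathbb Ea_ia_i^\top$ is a nonnegative combination of the matrices $w_j^\circ w_j^{\circ\top}$, with coefficients at least $\kappa/2$. It has rank at most $k$. By (G3), its empirical version is within $\nu:=C\sqrt{nL/m}\le CL^{-24}$ of it.

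By Weyl's inequality, the population form is at most $2\nu$ on unit vectors orthogonal to $V$. Each $w_j^\circ$ is therefore within $C\sqrt\nu$ of $V$. Some net tuple lies within $CL^{-10}$ of $\theta^\circ$, and by (G1) and (G3) it costs at most $CmL^{-20}$. All iterates of Descent inherit this bound. For large $m$, there are at most $m$ net tuples.

*II. Descent.* Let $x$ be an iterate, aligned. Suppose it differs from $x^*$ on a set $S$ of size $t>s\ge s^*$. By Lemma 2, $t\le Cm/L^6$ and $\epsilon_x=o(1)$. Let $D^*,R^*$ be the quantities of Lemma 1(ii) for the move from $x^*$ to $x$, and let $D,R$ be those for the reverse move.

We have $R^*\le k\,\omega_{x^*}(t)$ and $\Phi(x)\le\mathrm{OPT}+R^*$. Apply Lemma 2(ii) with $\beta=\Phi(x)/m\le2\sigma^2+R^*/m$, using $|x-x^\circ|\le t+|x^*-x^\circ|$ and $n\sqrt{R^*/m}\le n^2/m+R^*$. Together with (9), this gives
$$\eta_{x^*}(t),\ \eta_x(t)\ \le\ \bar\eta:=\frac Cm\big(\sqrt{ntL}+tL+\sigma nL^{3/2}\big).$$
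Here $\bar\eta=o(1)$ and $\bar\eta\le C\psi(t)$.

Lemma 4 gives $D^*\ge\sigma t^2/(3mL^4)$. By Lemma 1(ii), Lemma 2(iii) and (10),
$$\bar\eta R^*\le2\bar\eta D^*+C\bar\eta\,t\,\sigma^2L=o(D^*).$$
Thus the gap $\Delta:=\Phi(x)-\mathrm{OPT}$ equals $(1+o(1))D^*$. In particular, $\Delta\ge\sigma/m^2$.

Next, evaluate the assignment $x$ at the fits $\theta^*$ of $x^*$. Its cost there is at most $\mathrm{OPT}+R^*\le\Phi(x)+R^*$. By Lemma 1(i) and (1), the fits of $x$ are within $C\sqrt{R^*/m}$ of $\theta^*$. Then (G2) gives $R\le2R^*+C(n+tL)R^*/m\le CR^*$.

Lemma 1(ii), now applied at $x$, yields
$$D\le-\Delta+\bar\eta R\le-\Delta/2 .$$
Since $D$ is a sum of $t$ single-move costs, some single move lowers the cost by at least $\Delta/(2m)$.

The gap therefore shrinks by a factor $1-1/(2m)$ at each step, as long as the distance to $x^*$ exceeds $s$. It starts below $m$ and remains at least $\sigma/m^2$ during this phase. The phase lasts at most $1+2m\log(m^3/\sigma)<m^2-1$ steps. The following step reaches an optimum. This proves (a).

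*III. Conditions (T1), (T4) and (T5) at $x^*$.* Condition (T4) is immediate. For (T5), (9) bounds its right side by $C\psi(t)\,t\,\sigma^2L$, so it follows from Lemma 4 and (10).

Condition (T1) follows from Lemma 2 and (5), since $|x^*-x^\circ|=o(m)$. The constant $K$ needed for it is independent of $\phi$, provided $m_0$ is chosen after $\phi$.

*IV. Condition (T2).* Assume now that $m\ge n^{k+1}L^{50}$. Let $h_q$ be the orthonormal Hermite polynomials. Expand a polynomial of degree at most $k+1$ as
$$p=\sum_qp_q\,h_q(w_j^{\circ\top}a),$$
where the $p_q$ depend only on the directions orthogonal to $w_j^\circ$. Under the law of planted cluster $j$, the Gram matrix of $h_0,\dots,h_{k+1}$ in this coordinate is bounded. Hence $\mathbb Ep(a_i)^2\le C\|p\|^2$.

The vector of multivariate Hermite polynomials of degree at most $k+1$, evaluated at $a$, has squared norm at most $C(n+\|a\|^2)^{k+1}$. This follows from $h_q(z)^2\le C(1+z^2)^q$. By (G2), all $\|a_i\|^2\le C(n+L)$. Apply (F3) to the outer products of these vectors, truncated to this range. Since $m\ge L^2(n+L)^{k+1}$ for large $m$, (T2) holds for a constant $K$ except with probability $O(1/m)$.

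*V. Condition (T3).* We use the small-ball method of Koltchinskii & Mendelson (2015). By (F4) and the Paley–Zygmund inequality, every $q$ of degree at most $k$ has
$$\Pr\big(q(\xi)^2\ge\|q\|^2/2\big)\ge9^{-k}/4 .$$
These events form a class of VC dimension $O(n^k)$. By (F2), except with probability $O(1/m)$, each of them contains at least $cm$ of the $\xi_i$ in each planted cluster. Since $|x^*-x^\circ|=o(m)$, at least $cm/2$ of those indices also lie in the corresponding cluster of $x^*$.

Given $p$ and $j$, let $q(\xi)$ be the value of $p$ at the projection onto $v_j^*$ of the point that $\xi$ generates in planted cluster $j$. This is a polynomial of degree at most $k$. The preceding bound is uniform over all such polynomials, so the dependence of $v_j^*$ on the data is harmless. We obtain
$$\sum_{i\in I_j}p(z_i)^2\ge cm\|q\|^2 .$$

Let $e$ be the component of $w_j^\circ$ orthogonal to $w_j^*$, so that $\|e\|=O(\sigma)$. The projected point is Gaussian on $v_j^*$, with mean $\gamma_j^*w_j^*+\gamma_j^\circ e$ and covariance $I-(1-\sigma^2)ee^\top$ along that hyperplane. This law differs from the standard one only in the direction $e$. In that direction, the Gram matrix of $h_0,\dots,h_k$ is $I+o(1)$. Expanding as in Step IV gives $\|q\|^2\ge\frac12\|p\|_{v_j^*}^2$, which proves (T3).

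The total failure probability is $C/L^2+O(1/m)\le1/L$. By (a), the algorithm stops no later than round $s^*$. Round $s$ takes $m^{O(s)}$ operations, which proves (b). ∎

### Proof of Proposition 2

Choose a subspace $U$ of dimension $d=n-k$ orthogonal to all planted normals. Under $\mathbb Q$, the projections of the points onto $U$ are i.i.d. standard Gaussian and independent of the remaining coordinates.

The $k$-point Gauss–Hermite law matches the first $2k-1$ moments of $N(0,1)$. To define $\mathbb P$, draw a uniform unit vector $u\in U$. Replace each coordinate $u^\top a_i$ by an independent copy of
$$Z=\sqrt{1-\varsigma^2}\,G+\varsigma G',$$
where $G$ has the Gauss–Hermite law and $G'\sim N(0,1)$ is independent of it. The $k$ corresponding parallel hyperplanes have expected cost at most $\varsigma^2m$.

Put $\hat z_q:=\mathbb Eh_q(Z)=(1-\varsigma^2)^{q/2}\,\mathbb Eh_q(G)$. This vanishes for $1\le q<2k$. It is bounded by $C$ for all $q$, by Cramér's inequality $|h_q(z)|\le1.09\,e^{z^2/4}$.

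Condition on the coordinates orthogonal to $U$. On polynomials of degree at most $D$, the functional $\mathbb E_{\mathbb P}-\mathbb E_{\mathbb Q}$ is the $L^2(\mathbb Q)$ inner product with the centered polynomial
$$\sum_{\alpha\in\mathbb N^m,\ 1\le|\alpha|\le D}\mathbb E_u\prod_i\hat z_{\alpha_i}h_{\alpha_i}(u^\top a_i).$$
With $u'$ an independent copy of $u$, its squared norm is
$$\sum_{1\le|\alpha|\le D}\mathbb E(u^\top u')^{|\alpha|}\prod_i\hat z_{\alpha_i}^2 .$$
A nonzero term with $|\alpha|=q$ has at most $q/(2k)$ nonzero indices. There are at most $2^qm^{q/(2k)}$ such terms, and $|\mathbb E(u^\top u')^q|\le(q/d)^{q/2}$. The sum is therefore at most
$$\sum_{q=2k}^D\big(Cq\,m^{1/k}/d\big)^{q/2}\le\frac1{100}$$
when $D\le cn/m^{1/k}$. Apply Cauchy–Schwarz, and then average over the conditioned coordinates, to obtain the stated inequality.

Finally, under $\mathbb Q$ every slab of half-width $\sigma/(8k)$ has probability at most $1/(8k)$ in each planted cluster. By (F2), if $m\ge CnL$, then with probability $1-O(1/m)$ no $k$ such slabs cover more than half of the points. Hence $\mathrm{OPT}\ge c\sigma^2m$. ∎
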